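\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\BR}{\operatorname{BR}^{\eta_T}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\oZ}{\overline Z}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Learning Faster under Bounded Manipulation:\\
Quadratic Incentive Design with Non-Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the repeated incentive design game of G\"u\c{c}l\"u, Bose, and Ba\c{s}ar, where a leader estimates the type of a follower who has a manipulation budget $C_T$. With Gaussian noise, her minimax regret is of order $\max\{\log T,\min\{C_T,T\}\}$, so manipulation never improves the rate. We determine how far this conclusion extends. The noise may have any known centered density with finite Fisher information and finite fourth moment, the follower optimizes up to an additive constant, and the leader's estimates may leave the type interval by an arbitrarily small fixed margin. We prove lower and upper bounds that match up to constant factors in the regret and in the budget. The $\log T$ lower bound holds for all budgets if and only if the noise channel has finite capacity per unit energy. Otherwise, a self-interested follower with a suitable budget yields a strictly better minimax rate than one who cannot manipulate. The rate falls from $\log T$ to $(\log T)^{2/p}$ for densities proportional to $e^{-|x|^p}$ with $p>2$, and to $\log\log T$ for bounded noise. No density in the class permits a rate below $\log\log T$. A single policy attains the upper bounds without knowing the budget.
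\end{abstract}

\section{Introduction}

In incentive design, a leader announces how she will respond to a follower's action, so as to steer that action \cite{basar}. When the right announcement depends on the follower's private type, she has to learn it from behavior that he has reason to distort. G\"u\c{c}l\"u, Bose, and Ba\c{s}ar \cite{gbb} quantify the resulting loss in a quadratic game with Gaussian observations. If the expected energy of the distortion is limited by a budget $C_T$, the minimax regret over $T$ rounds has order $\max\{\log T,\min\{C_T,T\}\}$. They point out that manipulation carries information about the type, and they prove that this information cannot remove the $\log T$ term. They also exhibit a fixed, biased learning rule whose linear regret is reduced by a constant factor when the follower has a small budget.

These findings leave open whether manipulation can improve the \emph{rate} of an \emph{optimal} leader. The Gaussian assumption appears harmless here. The upper bound of \cite{gbb} uses only the mean and variance of the noise, and without manipulation the $\log T$ lower bound needs only finite Fisher information. We show that the assumption is nevertheless essential. Consider noise with density $\cos^2(\pi x/2)$ on $[-1,1]$. A follower with no budget leaves the leader with regret $\Theta(\log T)$. A self-interested follower with a suitable budget leaves her with $\Theta(\log\log T)$, and even a fully cooperative follower could not improve this order.

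Our results cover every known centered noise density with finite Fisher information and finite fourth moment. We keep the costs, the incentive rule, the expected budget, and the follower's policy class of \cite{gbb}. We make one relaxation, which is also made in Section~5 of \cite{gbb}: the estimates need not lie in the type interval. The lower bound holds for arbitrary real estimates, and the upper bound needs only an arbitrarily small fixed margin.

That strategic distortion can serve a designer is known in static models. Perez-Richet and Skreta \cite{ps} find that optimal tests can induce productive falsification, and Frankel and Kartik \cite{fk} study how a committed designer should use manipulable data. Our question concerns learning rates, which brings in communication under an energy constraint. Verd\'u \cite{verdu} identified the capacity per unit cost of a channel with a free input as the largest ratio of relative entropy to cost. Khina and Merhav \cite{km} study energy-limited transmission of a parameter over Gaussian channels. We borrow pulse-position signaling from this literature, where the sender is cooperative. Our sender would rather use his energy to bias the estimate, and our receiver pays for her error in every round.

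Our lower bound combines the imitation argument of \cite{gbb} with a new exponential-moment form of the van Trees inequality \cite{gl} for cumulative squared error. The latter replaces the Fano argument of \cite{gbb}, whose per-round relative entropy can be infinite in our setting.

\paragraph*{Organization and Contributions:}
Section~\ref{sec:model} recalls the game, and Section~\ref{sec:rate} defines the functional of the noise that governs regret. Section~\ref{sec:main} gives (i) a lower bound for all causal policies and (ii) a budget-independent policy that matches it, up to constants in the regret and the budget, against nearly rational followers. Section~\ref{sec:help} identifies when, and by how much, manipulation improves the minimax rate. Section~\ref{sec:end} concludes, and the appendix contains the proofs.

\section{The Game under General Noise}\label{sec:model}

The follower has a private type $\zeta\in\mathcal Z=[-\oZ,\oZ]$. For real actions $u$ of the leader and $v$ of the follower, their costs are
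\[
c_L=(\zeta-u-v)^2+2u^2+\beta v^2,\qquad c_F=(\zeta-u-v)^2+v^2,
\]
where $\beta>0$ and $d:=\beta^2+2\beta-2\ne0$. In round $t$, the leader announces an estimate $z_t$ and the follower plays $v_t$. She then observes $Y_t=v_t+\varepsilon_t$ and plays $aY_t+kz_t$, where $a=(1-\beta)/\beta$ and $k=d/(\beta(3\beta+2))$.

\emph{Standing assumption.} The $\varepsilon_t$ are i.i.d.\ with a known density $f$, mean zero, variance $\sigma^2$, and finite fourth moment. The function $\sqrt f$ is locally absolutely continuous, and $I_f:=4\int((\sqrt f)')^2<\infty$.

The follower's myopic best response is $A\zeta+Bz_t$, with $A=\beta/(\beta^2+1)$ and $B=-Ak$. His manipulation is $m_t:=v_t-A\zeta-Bz_t$. The leader therefore observes, equivalently,
\[
X_t:=(Y_t-Bz_t)/A=\zeta+(m_t+\varepsilon_t)/A .
\]
She commits to a policy $\pi$ of measurable maps from past observations to $z_t\in\mathbb R$. He then chooses a policy $\mu$ of measurable maps from $(\zeta,z_{1:t},v_{1:t-1})$ to $m_t$. It is \emph{feasible} if $D\,\E\|m\|^2\le C_T$, where $D=(\beta^2+1)/\beta^2$ and $\|\cdot\|$ is the Euclidean norm on $\mathbb R^T$. For $\eta_T>0$, the set $\BR(\zeta,\pi,C_T)$ consists of the feasible policies whose expected total cost $J_F$ is within $\eta_T$ of the infimum. The leader's regret is
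\[
R_T^L(\zeta,\pi,\mu):=\E\sum_{t=1}^T\Big(c_L(aY_t+kz_t,v_t;\zeta)-\frac{2\beta\zeta^2}{3\beta+2}-3a^2\sigma^2\Big).
\]

Throughout, $c$, $K$, and the constants in $\lesssim$ and $\asymp$ are positive and depend only on $(\beta,\oZ,f)$. Unsubscripted constants may change from line to line, and $T$ exceeds a threshold depending on the same data. Put
\[
e_t:=z_t-\zeta,\qquad \chi:=1/k-1\ne0,\qquad g:=\chi\zeta,\qquad q:=\beta^2k^2/(\beta^2+1).
\]

\begin{lemma}[{\cite[Lemma 1 and Appendix A]{gbb}}]\label{lem:basic}
For all $\zeta$, $\pi$, and $\mu$,
\[
R_T^L\asymp\E\|e\|^2+\E\|m\|^2,\qquad
J_F=D\,\E\|m\|^2+q\,\E\sum_{t=1}^T(e_t-g)^2+a^2\sigma^2T .
\]
\end{lemma}

The proof in \cite{gbb} is an algebraic computation valid for all real $z_t$. It uses only the mean and variance of $\varepsilon_t$ and its independence from $(z_t,v_t)$, so it applies here. When $J_F$ is finite, it equals $q\mathcal J$ plus a term free of $\mu$, where
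\begin{equation}\label{eq:J}
\mathcal J(\mu):=\E\Big[\|e\|^2+\frac Dq\|m\|^2-2g\sum_{t=1}^Te_t\Big].
\end{equation}

\section{Manipulation as a Signal}\label{sec:rate}

Manipulating by $s$ turns $f$ into $f_s:=f(\cdot-s)$. Let $\ell_s:=\log(f_s/f)$, taken to be $-\infty$ where $f_s=0$ and $+\infty$ where $f=0<f_s$. For $L\ge2$, define
\[
\varphi_{s,L}:=\min\{\ell_s,L\}\,\mathbf 1\{\ell_s\ge2\},\qquad
H_L(s):=\int\varphi_{s,L}\,f_s,\qquad
\rho(L):=\sup_{|s|\ge e^{-L}}\frac{H_L(s)}{s^2}.
\]
One may read $\rho(L)$ as the information per unit energy available around round $e^L$. The truncation reflects the fact that the position of a pulse among $e^L$ rounds carries at most $L$ nats, however visible the pulse is. Define
\begin{equation}\label{eq:Gamma}
\Lambda_T:=\int_2^{\log T}\frac{dL}{\rho(L)},\qquad
\Gamma_T(x):=\min\Big\{L_0\in[2,\log T]:\int_{L_0}^{\log T}\frac{dL}{\rho(L)}\le x\Big\}.
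\end{equation}
Informally, $\Lambda_T$ is the energy needed to keep the leader informed throughout the game. With only $x$ units of energy, she must learn passively for $\Gamma_T(x)$ units of logarithmic time. Appendix~\ref{app:rho} shows that $\rho$ is nondecreasing and that
\begin{equation}\label{eq:facts}
0<\rho(2)\le\rho(L)\le I_fL,\qquad
\log\log T\lesssim\Lambda_T\lesssim x+\Gamma_T(x)\quad(x\ge0).
\end{equation}

\section{Characterization of the Minimax Regret}\label{sec:main}

We write $[x]_l^h:=\max\{l,\min\{x,h\}\}$ and begin with the lower bound.

\begin{theorem}\label{thm:lower}
There are constants $K_0,c>0$ such that the following hold for every leader policy $\pi$ and every $C_T\ge0$.

(a) There is a type $\zeta\in\mathcal Z$ at which every follower policy has $R_T^L\gtrsim\Lambda_T$, and every feasible one has $R_T^L\gtrsim\Gamma_T(K_0C_T)$.

(b) If $0<\eta_T\le c\sqrt{T[C_T]_1^T}$, then
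\[
\sup_{\zeta\in\mathcal Z}\ \inf_{\mu\in\BR(\zeta,\pi,C_T)}R_T^L(\zeta,\pi,\mu)\gtrsim\min\{C_T,T\}+\Gamma_T(K_0C_T).
\]
\end{theorem}

Part (a) assumes no rationality, so it covers a follower whose only aim is to help. To prove it, we show that with unmanipulated data, a cumulative squared error far below $\log t$ by round $t$ has polynomially small probability. Making that event typical requires relative entropy of order $\log t$, and a unit of energy spent by round $t$ supplies roughly $\rho(\log t)$ at most. Imposing this at every $t$ produces the integral in \eqref{eq:Gamma}.

We now define a policy $\pi^{\mathrm S}$ that lets the follower signal his type and fines him whenever the leader has to revise her estimate.

\paragraph{Blocks.}
Set $z_1=0$ and $z_2=\oZ\tanh Y_1$. Let $N$ be the largest integer with $2^{N+3}\le T$, and let $\lambda:=2+(\sigma/A)\sqrt{6\log N}$. For $1\le j\le N+1$, block $j$ consists of rounds $2^j+1,\dots,2^{j+1}$. The leader announces a constant $y_j$ in block $j$ and records the average $x_j$ of $X_t$ over it. For each power of two $n\le N$, \emph{epoch} $n$ consists of the blocks $j\le N$ with $n\le j<2n$. The epoch is \emph{active} if $n\ge n_0$, where $n_0$ is the least power of two with $n_0\ge96\log_2N$.

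\paragraph{Slots.}
In an active epoch $n$, put $b:=n/32$. Fix $s$ with $|s|\ge e^{-b}$ and $H:=H_b(s)\ge\rho(b)s^2/2$, and put $r:=\lceil256b/H\rceil$. Since $H\le b$,
\begin{equation}\label{eq:pulse}
rs^2\le514\,b/\rho(b),\qquad r\le K2^{4b}.
\end{equation}
In each block of the epoch, reserve disjoint \emph{slots} of $r$ rounds, one for each integer $i$ with $|i|\le2^{17b}$. They occupy at most $K2^{21b}\le2^n$ rounds. A slot of block $j$ \emph{fires} if the sum of $\varphi_{s,b}(A(X_t-y_j))$ over its rounds is at least $3rH/4$.

\paragraph{Updates.}
Each block is \emph{open} or \emph{held}. Block $1$ is open and $y_1=0$. A held block $j$ produces the candidate $\hat y=y_j$. An open block $j$ in an active epoch produces the candidate $\hat y=y_j+i2^{-n}$ if some slot fires, where $i$ is the least such slot. No other block produces a candidate.

Suppose block $j$ produces a candidate with $|\hat y-x_j|\le\lambda2^{-j/2}$, and block $j+1$ is in the same epoch. Then block $j+1$ is held and $y_{j+1}=\hat y$. In all other cases it is open and $y_{j+1}=x_j$. In particular, $y_{N+1}=x_N$.

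\paragraph{Settlement.}
Let
\[
w_j:=\min\{\lambda^2,\,2^j(y_{j+1}-y_j)^2\},\qquad U:=\Big(\sum_{j=1}^Nw_j\Big)^{1/2}.
\]
At least $T/2$ rounds remain after block $N+1$. In them, the leader announces the constant for which
\begin{equation}\label{eq:settle}
\frac1T\sum_{t=1}^Tz_t=x_{N+1}-\sgn(\chi x_{N+1})\frac U{\sqrt T},\qquad\text{with }\sgn(0):=1 .
\end{equation}
The policy depends on neither $C_T$ nor $\eta_T$.

\begin{theorem}\label{thm:upper}
There is a constant $c_0>0$ such that, for all $C_T\ge0$ and $\eta_T>0$,
\[
\sup_{\zeta\in\mathcal Z}\ \sup_{\mu\in\BR(\zeta,\pi^{\mathrm S},C_T)}R_T^L(\zeta,\pi^{\mathrm S},\mu)\lesssim\min\{C_T,T\}+\Gamma_T(c_0C_T)+\eta_T .
\]
For each fixed $\Delta>0$, a modification of $\pi^{\mathrm S}$ with $|z_t|\le\oZ+\Delta$ satisfies the same bound, with the constant and the threshold on $T$ depending also on $\Delta$.
\end{theorem}

One successful pulse near round $t$ gives the leader an estimate that she can keep until about round $t^2$. The main difficulty is to make the follower send it. Settlement moves the average estimate by $U/\sqrt T$ in the direction he dislikes. This costs the leader about $U^2$, the order of the loss she has already incurred, while it costs the follower about $|\zeta|\sqrt T\,U+U^2$.

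Comparing his response with honest signaling controls $\E U$, but regret depends on $\E U^2$. Since the budget holds only in expectation, he might neglect signaling on rare histories and spend the savings elsewhere. We therefore compare his response with a family of deviations, each of which starts signaling once the fine crosses a given level, and we average over that level. The averaging is modeled on the Garsia--Neveu lemma for increasing processes \cite{garsia}.

The term $\eta_T$ appears because the policy relies on the follower's self-interest. The upper bound of \cite{gbb} tolerates $\eta_T$ of order $T$, but it never goes below $\log T$.

\section{How Much Can Manipulation Help?}\label{sec:help}

In this section, $\eta_T=\eta$ for a fixed $\eta>0$, on which constants may depend. Let $R_T^\star(C)$ be the infimum over $\pi$ of the worst-case regret at budget $C$. The statements hold whether the approximate best response is selected for the leader or against her.

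\begin{corollary}\label{cor:iff}
For every $f$ satisfying the standing assumption,
\[
R_T^\star(0)\asymp\log T,\qquad\inf_{C\ge0}R_T^\star(C)\asymp\Lambda_T\gtrsim\log\log T,
\]
and $R_T^\star(C)\asymp\min\{C,T\}$ whenever $C\ge\Lambda_T/c_0$. If
\begin{equation}\label{eq:cap}
\sup_{s\ne0}\KL(f_s\|f)/s^2<\infty,
\end{equation}
then $R_T^\star(C)\asymp[C]_{\log T}^T$ uniformly in $C$. If \eqref{eq:cap} fails, then $\Lambda_T=o(\log T)$.
\end{corollary}

The supremum in \eqref{eq:cap} is Verd\'u's expression for the capacity per unit energy \cite{verdu}. It equals $1/(2\sigma^2)$ for Gaussian noise, which recovers the rate of \cite{gbb}. When it is infinite, a self-interested follower with budget $\Lambda_T/c_0$ is, by Theorem~\ref{thm:lower}(a), as useful as any follower can be, up to a constant factor.

\begin{corollary}\label{cor:examples}
(a) If $f(x)\propto e^{-|x|^p}$ with $p\ge2$, then $\inf_CR_T^\star(C)\asymp(\log T)^{2/p}$.

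(b) If $f$ satisfies the standing assumption and has bounded support, then $\inf_CR_T^\star(C)\asymp\log\log T$, and for all $C\ge0$,
\[
\min\{C,T\}+e^{-KC}\log T\ \lesssim\ R_T^\star(C)\ \lesssim\ \min\{C,T\}+e^{-cC}\log T .
\]
\end{corollary}

Under bounded noise, the minimax regret thus falls exponentially in the budget, reaches order $\log\log T$, and then grows linearly until it saturates at order $T$.

\section{Conclusion}\label{sec:end}

Among noise densities with finite Fisher information and fourth moment, the logarithmic lower bound of \cite{gbb} extends exactly to those with finite capacity per unit energy. For all others, a leader who commits to fines can induce a nearly rational follower to speed up her learning. The improvement can reach $\log\log T$ and cannot go further.

Two questions remain open. Our bounds do not determine the constant multiplying the budget inside $\Gamma_T$. Our construction also does not cover estimates confined exactly to $\mathcal Z$, because a fine may have to push the estimate past an endpoint.

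\appendix

\section{Derivation of \eqref{eq:facts} and Related Bounds}\label{app:rho}

Monotonicity of $\rho$ is immediate from its definition. Cauchy--Schwarz and Fubini give
\begin{equation}\label{eq:hell}
\int(\sqrt{f_s}-\sqrt f)^2\le I_fs^2/4 .
\end{equation}
On $\{\ell_s\ge2\}$ we have $f_s\le4(\sqrt{f_s}-\sqrt f)^2$, so $H_L(s)\le I_fLs^2$ for every $s$. As $s\to\infty$,
\[
\int_{\ell_s<2}f_s\le\PP(\varepsilon_1\le-s/2)+e^2\,\PP(\varepsilon_1>s/2)\to0,
\]
so $\rho(2)>0$. Hence $\Lambda_T\ge I_f^{-1}\log(\tfrac12\log T)$. Splitting the integral at $\Gamma_T(x)$ gives $\Lambda_T\le x+\Gamma_T(x)/\rho(2)$. This proves \eqref{eq:facts}.

Since $y\log y-y+1\le K(\sqrt y-1)^2$ on $[0,e^2]$, the nonnegative function $f_s\ell_s-f_s+f$ has integral at most $Ks^2$ over $\{\ell_s<2\}$. On $\{\ell_s\ge2\}$, it lies between $f_s\ell_s/2$ and $f_s\ell_s$. Also, $\int_{\ell_s<2}(f_s-f)\le0$. Writing $H_\infty:=\lim_{L\to\infty}H_L$, we obtain
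\begin{equation}\label{eq:klH}
\int_{\ell_s<2}f_s\ell_s\le Ks^2,\qquad
\tfrac12H_\infty(s)\le\KL(f_s\|f)\le H_\infty(s)+Ks^2 .
\end{equation}

\begin{lemma}\label{lem:smooth}
Let $h$ be the standard Cauchy density and $f^L:=(1-e^{-L})f+e^{-L}h$. For $L\ge2$ and $s\in\mathbb R$,
\[
\KL(f_s\|f^L)\lesssim\rho(L)s^2+e^{-L}.
\]
\end{lemma}

\begin{proof}
On $\{\ell_s\le L\}$, we have $\log(f_s/f^L)\le\ell_s+2e^{-L}$. On $\{\ell_s>L\}$,
\[
\log(f_s/f^L)\le2L+\log(e^{-L}f_s/h)\le2L+e^{-L}f_s/h .
\]
The density $f$ is bounded because $I_f<\infty$, so $\int f_s^2/h\le K(1+s^2)$. Integrating against $f_s$ and using \eqref{eq:klH} bounds the divergence by $Ks^2+2H_L(s)+Ke^{-L}$. Finally, $H_L(s)\le\rho(L)s^2$ if $|s|\ge e^{-L}$, and $H_L(s)\le I_fLe^{-2L}\le I_fe^{-L}$ otherwise.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

Fix $\pi$ and regard $z_t$ as a function of $X_{1:t-1}$. Put $L_t:=2\log(t+2)$. Let $Q_\zeta$ be the law under which the variables $A(X_t-\zeta)$ are independent with densities $f^{L_t}$. We first bound the leader's error under $Q_\zeta$ and then transfer the bound to the game.

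\subsection{An exponential van Trees inequality}

\begin{lemma}\label{lem:vt}
Let $\theta:=1/(4\oZ^2)$. There are constants $\alpha,K>0$ and a type $\zeta\in\mathcal Z$, of which only the type depends on $\pi$, such that
\[
\E_{Q_\zeta}\exp\Big(-\theta\sum_{l\le t}e_l^2\Big)\le Kt^{-\alpha}\qquad\text{for all }1\le t\le T .
\]
\end{lemma}

\begin{proof}
Projection onto $\mathcal Z$ reduces every error, so we may assume that the functions $z_t(X_{1:t-1})$ take values in $\mathcal Z$. Let $\phi_t$ be the square root of the density of $X_t-\zeta$ under $Q_\zeta$. Fisher information is convex and equals $1/2$ for $h$, so $\int(\phi_t')^2\le K$. For $\zeta\in\mathcal Z$, define
\[
\psi_0:=\oZ^{-1/2}\cos\frac{\pi\zeta}{2\oZ},\qquad
G_t:=e^{-\theta(\zeta-z_t)^2/2},\qquad
\psi_t:=\psi_{t-1}\,G_t\,\phi_t(X_t-\zeta).
\]
Each $\psi_t$ is absolutely continuous in $\zeta$ and vanishes at $\pm\oZ$. Below, primes on $\psi_t$ and $G_t$ denote derivatives in $\zeta$, and integrals are over $\zeta$ and the observations on which the integrand depends. Set
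\[
P_t:=\int\psi_t^2,\qquad F_t:=\int(\psi_t')^2,\qquad\Sigma_t:=\sum_{l=0}^tP_l .
\]
Then $P_0=1$, and $P_t$ is the expectation in the lemma averaged over the prior $\psi_0^2$.

Since $\int\phi_t\phi_t'=0$, integrating out $X_t$ gives $F_t\le\int((G_t\psi_{t-1})')^2+KP_t$. Integration by parts and the bound $-G_tG_t''\le\theta G_t^2$ give
\[
\int((G_t\psi_{t-1})')^2=\int G_t^2(\psi_{t-1}')^2-\int G_tG_t''\,\psi_{t-1}^2\le F_{t-1}+\theta P_t .
\]
Hence $F_t\le K\Sigma_t$.

For $t<T$, another integration by parts gives $P_t=-2\int(\zeta-z_{t+1})\psi_t\psi_t'$. Thus $P_t^2\le4F_t\int(\zeta-z_{t+1})^2\psi_t^2$. Because $1-e^{-y}\ge y/2$ on $[0,1]$,
\[
P_t-P_{t+1}=\int(1-G_{t+1}^2)\psi_t^2\ge\frac{\theta P_t^2}{8F_t}\ge\gamma\,\frac{P_t^2}{\Sigma_t}
\]
for a constant $\gamma>0$. It follows that $P_{t+1}\le P_te^{-\gamma P_t/\Sigma_t}$ and $\Sigma_{t+1}\le\Sigma_te^{P_t/\Sigma_t}$. So $P_t\Sigma_t^\gamma$ is nonincreasing and at most $1$. Since $\Sigma_t\ge tP_t$, we get $P_t\le t^{-2\alpha}$ with $2\alpha:=\gamma/(1+\gamma)$.

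Therefore $\sum_{2^j\le T}2^{j\alpha}P_{2^j}\le K$. At some $\zeta$, the corresponding sum of expectations is at most its prior average. This proves the claim at powers of two, and monotonicity in $t$ gives the rest.
\end{proof}

\subsection{Proving part (a)}

Take $\zeta$ from Lemma~\ref{lem:vt} and any $\mu$ with finite regret. Let $P^{(t)}$ and $Q^{(t)}$ be the laws of $X_{1:t}$ in the game and under $Q_\zeta$. In the game, $m_t$ is a function of $X_{1:t-1}$, and $A(X_t-\zeta)$ has conditional density $f_{m_t}$. The chain rule, Lemma~\ref{lem:smooth}, and $\sum_te^{-L_t}<\infty$ give
\[
\KL(P^{(t)}\|Q^{(t)})\le K+K\sum_{l\le t}\rho(L_l)\,\E m_l^2 .
\]
The Donsker--Varadhan inequality states that $\E_PS+\KL(P\|Q)\ge-\log\E_Qe^{-S}$ for $S\ge0$. Together with Lemma~\ref{lem:vt}, it yields
\[
\theta\,\E\|e\|^2+K\sum_{l\le t}\rho(L_l)\,\E m_l^2\ge\alpha\log t-K\qquad(t\le T).
\]
For $L\in[L_1,\log T]$, the largest $t$ with $L_t\le L$ satisfies $t\le T$ and $L\le2\log t+3$. Hence there are a constant $c_1>0$ and a number $L_*=K(1+\E\|e\|^2)\ge L_1$ such that
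\begin{equation}\label{eq:cum}
\sum_{l:\,L_l\le L}\rho(L_l)\,\E m_l^2\ge c_1(L-L_*)\qquad(L_*\le L\le\log T).
\end{equation}

Suppose $L_*<\log T$. Since $1/\rho$ is nonincreasing, \eqref{eq:cum} implies, for each $y>0$,
\[
\sum_{l\le T}\rho(L_l)\,\E m_l^2\,\mathbf 1\{1/\rho(L_l)>y\}\ge c_1\int_{L_*}^{\log T}\mathbf 1\{1/\rho(L)>y\}\,dL .
\]
Integrating over $y$ gives $\E\|m\|^2\ge c_1\int_{L_*}^{\log T}dL/\rho(L)$. Therefore
\begin{equation}\label{eq:tradeoff}
\Gamma_T\big(\E\|m\|^2/c_1\big)\le K(1+\E\|e\|^2),
\end{equation}
which also holds trivially when $L_*\ge\log T$.

Combining \eqref{eq:tradeoff} with \eqref{eq:facts} and Lemma~\ref{lem:basic} gives $\Lambda_T\lesssim1+R_T^L$. As $\Lambda_T\to\infty$, we conclude that $R_T^L\gtrsim\Lambda_T$ and $R_T^L\ge1$ for large $T$. If $\mu$ is feasible, \eqref{eq:tradeoff} and the monotonicity of $\Gamma_T$ now give $R_T^L\gtrsim\Gamma_T(K_0C_T)$ with $K_0:=1/(c_1D)$.

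\subsection{Proving part (b)}

By part (a), it suffices to prove a lower bound of order $C':=\min\{C_T,T\}$ when $C_T\ge1$. We repeat the imitation argument of \cite{gbb} to show that it does not depend on the noise law. Let $\zeta_0=\oZ/2$ and $g=\chi\zeta_0$, and put
\[
c_2:=\min\Big\{\frac\oZ2,\ \frac1{\sqrt D},\ \frac{|g|}{2(2+D/q)}\Big\},\qquad
\delta:=c_2\sqrt{C'/T},\qquad\zeta_1:=\zeta_0+\delta\sgn(g).
\]
Suppose each type $\zeta_i$ has an approximate best response $\mu_i$ with $\E\|e\|^2+\E\|m\|^2\le T\delta^2/16$. Both then satisfy $|\E\sum_te_t|\le T\delta/4$. In particular, $\mathcal J(\mu_0)\ge-|g|T\delta/2$.

Type $\zeta_0$ can reproduce the actions of type $\zeta_1$ by adding $A(\zeta_1-\zeta_0)$ to the manipulation prescribed by $\mu_1$. Since $A\le1/2$, this policy $\hat\mu$ has $\E\|m\|^2\le T\delta^2$ and is feasible. Its errors relative to $\zeta_0$ satisfy $\E\|e\|^2\le2T\delta^2$ and $g\,\E\sum_te_t\ge\frac34|g|T\delta$. Hence
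\[
\mathcal J(\mu_0)-\mathcal J(\hat\mu)\ge|g|T\delta-(2+D/q)T\delta^2\ge\tfrac12|g|c_2\sqrt{TC'} .
\]
This contradicts approximate optimality if $\eta_T\le\frac14q|g|c_2\sqrt{TC'}$. So at one of the two types, every approximate best response has $R_T^L\gtrsim T\delta^2\asymp C'$. \qed

\section{Proof of Theorem \ref{thm:upper}}

We first bound the leader's error by $U^2$. We then show that the follower can keep the rest of the fine small after any history, and use this to bound $\E U^2$. Write
\[
C:=C_T,\qquad c_0:=1/(6168D),\qquad R_0:=C+\Gamma_T(c_0C).
\]
By \eqref{eq:facts}, $1+C+\lambda^2+\log N\lesssim R_0$. Define
\[
\nu_j:=\frac{2^{-j/2}}A\sum_{t\in\text{block }j}\varepsilon_t,\qquad
\omega_j:=2^{j/2}|x_j-\zeta|,\qquad
\xi:=\sqrt T\,(x_{N+1}-\zeta),
\]
with $x_0:=0$. The fourth moments of the $\nu_j$ are uniformly bounded, and the Berry--Esseen theorem gives
\begin{equation}\label{eq:BE}
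\PP(|\nu_j|>\lambda-2)\le2N^{-3}+K2^{-j/2}.
\end{equation}

\subsection{Bounding the error by the fine}

\begin{lemma}\label{lem:error}
Let $\Xi:=1+\xi^2+\omega_N^2+\sum_{j=0}^N(\omega_j-\lambda)_+^2$. For every follower policy, $\|e\|^2\lesssim U^2+\Xi$ pathwise, and $\E\,\Xi\lesssim1+\E\|m\|^2$.
\end{lemma}

\begin{proof}
The update rule ensures $|y_{j+1}-x_j|\le\lambda2^{-j/2}$ for $0\le j\le N$. Thus, for $1\le j\le N$,
\[
\delta_j:=2^{j/2}|y_{j+1}-y_j|\le5\lambda+(\omega_j-\lambda)_++\sqrt2\,(\omega_{j-1}-\lambda)_+ .
\]
Either $w_j=\delta_j^2$ or $w_j=\lambda^2$, so $\sum_j\delta_j^2\lesssim U^2+\Xi$. Since $y_{N+1}=x_N$, telescoping gives
\[
2^{j/2}|y_j-\zeta|\le\sum_{l=j}^N2^{(j-l)/2}\delta_l+2^{(j-N)/2}\omega_N\qquad(j\le N+1).
\]
By Young's convolution inequality, the squared error $S$ accumulated through block $N+1$ satisfies $S\lesssim U^2+\Xi$. By \eqref{eq:settle},
\begin{equation}\label{eq:sum}
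\sum_{t=1}^Te_t=\sqrt T\,\big(\xi-\sgn(\chi x_{N+1})U\big).
\end{equation}
The settlement rounds number at least $T/2$ and share the error $e_T$. Hence $\sqrt T|e_T|\le2(|\xi|+U+\sqrt S)$, which proves the first claim.

For $j\ge1$, Cauchy--Schwarz gives $\omega_j\le|\nu_j|+A^{-1}(\sum_{t\in\text{block }j}m_t^2)^{1/2}$. Also $|\xi|\le\sqrt8\,\omega_{N+1}$. By \eqref{eq:BE},
\[
\E(|\nu_j|-\lambda)_+^2\le\big(\E\nu_j^4\;\PP(|\nu_j|>\lambda)\big)^{1/2}\lesssim N^{-3/2}+2^{-j/4}.
\]
Summing over $j$ proves the second claim.
\end{proof}

\subsection{Signaling after an arbitrary history}

\begin{lemma}\label{lem:restart}
For each $1\le i\le N$, the follower has a rule for blocks $i,\dots,N$ such that, conditionally on the history before block $i$ and whatever he did earlier,
\[
D\,\E\sum_{t\in\text{blocks }i,\dots,N}m_t^2\le\frac C2,\qquad\E\sum_{j=i}^Nw_j\lesssim R_0 .
\]
\end{lemma}

\begin{proof}
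All probabilities are conditional on that history. Let $n_1$ be the least power of two with $n_1\ge\max\{n_0,64\,\Gamma_T(c_0C)\}$. Call block $j$ \emph{ready} if $j>i$, it is open, its epoch is active, and $|y_j-\zeta|\le2^{-15b}$.

In each ready block $j\ge n_1$, the follower sends a \emph{pulse}: he plays $m_t=s$ throughout the slot whose candidate is nearest to $\zeta$. That candidate is within $2^{-n}$ of $\zeta$. In all other rounds he plays $m_t=0$. He can implement this rule from the announcements. Indeed, $x_{j-1}-y_{j-1}$ has an atomless law, so almost surely block $j$ is held exactly when $y_j-y_{j-1}$ is rational.

By \eqref{eq:pulse}, a pulse changes $2^{j/2}x_j$ by at most $2^{-16b}r|s|/A\le1$. Hence
\begin{equation}\label{eq:omega}
\omega_j\le1+|\nu_j|\qquad(i\le j\le N).
\end{equation}

\emph{Step 1: decoding.} In a ready block, the slots use the variables $A(X_t-y_j)=A(\zeta-y_j)+m_t+\varepsilon_t$. First suppose the offset $A(\zeta-y_j)$ is zero. We have
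\[
\int e^{\varphi_{s,b}}f\le1+\int_{\ell_s\ge2}f_s\le1+H/2 .
\]
By Markov's inequality, an unpulsed slot fires with probability at most $e^{-rH/4}\le e^{-64b}$. In a pulsed slot, the statistic has mean $rH$ and variance at most $rbH$. By Chebyshev's inequality, it fails to fire with probability at most $16b/(rH)\le1/16$.

Now restore the offset. By \eqref{eq:hell} and subadditivity of the squared Hellinger distance over products, it changes the joint law of all slots by at most $K(2^{21b}2^{-30b})^{1/2}$ in total variation. Recall that $2^{-b}\le N^{-3}$. Given the history before a ready block, some unpulsed slot therefore fires with probability at most $KN^{-3}$, and a pulsed slot fires with probability at least $1/2$.

\emph{Step 2: counting open blocks.} Let $\mathcal G$ be the event that no unpulsed slot fires in a ready block and that $|\nu_j|\le\lambda-2$ for $\max\{i,n_0-1\}\le j\le N$. Step~1 and \eqref{eq:BE} give $\PP(\mathcal G^c)\le KN^{-2}$.

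On $\mathcal G$, every open block $j>i$ in an active epoch is ready, since \eqref{eq:omega} gives $|y_j-\zeta|\le\sqrt2\,\lambda2^{-16b}\le2^{-15b}$. Moreover, once a pulsed slot fires in block $j$, its candidate satisfies
\[
|\hat y-x_l|\le2^{-n}+(\lambda-1)2^{-l/2}\le\lambda2^{-l/2}
\]
for every $l\ge j$ in the epoch. It is therefore held until the epoch ends.

In each epoch, the number of pulses up to and including the first that fires has mean at most $2$. So an epoch $n\ge n_1$ contains, in expectation, at most $2+N\PP(\mathcal G^c)\le3$ open blocks $j>i$.

\emph{Step 3: energy.} If $n_1>N$, no pulse is sent. Otherwise, note that $b/\rho(b)\le2\int_{b/2}^bdL/\rho(L)$, and these intervals do not overlap across epochs. By \eqref{eq:pulse} and Step~2, the expected energy is at most
\[
6\cdot514\int_{n_1/64}^{N/32}\frac{dL}{\rho(L)}\le3084\,c_0C=\frac C{2D}.
\]

\emph{Step 4: revisions.} Let $\mathcal P$ be the set of blocks $j\in(i,N]$ that are open or last in their epoch. Step~2 gives $\E|\mathcal P|\lesssim n_1+\log N\lesssim R_0$. Membership of $j$ in $\mathcal P$ is determined before block $j$ begins, so
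\[
\E\sum_{j\in\mathcal P}(1+\nu_j^2)=(1+\sigma^2/A^2)\,\E|\mathcal P|\lesssim R_0 .
\]

The term $w_j$ vanishes unless block $j$ or block $j+1$ is open. Let $j_*\le N+1$ be the first open block after $i$. Among the indices $i\le j\le j_*$, only $i$, $j_*-1$, and $j_*$ can contribute, for a total of at most $3\lambda^2$.

On $\mathcal G$, a held block $l>j_*$ has $2^l(y_l-\zeta)^2\le1$. An open block $l>j_*$ has $l-1\in\mathcal P$ and, by \eqref{eq:omega}, $2^l(y_l-\zeta)^2\le2(1+|\nu_{l-1}|)^2$. Charge each nonzero $w_j$ with $j>j_*$ to an open block among $j$ and $j+1$. Each open block is charged at most twice, so on $\mathcal G$,
\[
\sum_{j=i}^Nw_j\le3\lambda^2+K\sum_{j\in\mathcal P}(1+\nu_j^2).
\]
On $\mathcal G^c$, the sum is at most $N\lambda^2$. Taking expectations finishes the proof.
\end{proof}

\subsection{Bounding the fine under a rational response}

Put $V:=|g|\sqrt T$. If $g\ne0$ and $\sgn(\chi x_{N+1})\ne\sgn(g)$, then $|x_{N+1}-\zeta|\ge|\zeta|$, and hence $V\le|\chi\xi|$. So \eqref{eq:sum} gives, in all cases,
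\[
2VU-4|\chi\xi|U\le-2g\sum_te_t+2g\sqrt T\,\xi\le2VU .
\]
It also gives $\|e\|^2\ge T^{-1}(\sum_te_t)^2\ge U^2-2|\xi|U$. Combining these with \eqref{eq:J} and Lemma~\ref{lem:error}, we find a constant $K_1>0$ such that every feasible policy satisfies
\begin{equation}\label{eq:sandwich}
\tfrac12\E U^2-KR_0\ \le\ \mathcal J+2g\sqrt T\,\E\xi-2V\E U\ \le\ K_1\E U^2+KR_0 .
\end{equation}

Fix $\mu\in\BR(\zeta,\pi^{\mathrm S},C)$. From now on, $U$ and $\xi$ refer to $\mu$. Fix a level $\tau>0$ and put $p:=\PP(U>\tau)$. Let $\bar m$ be the expected average manipulation of $\mu$ in block $N+1$. We define two auxiliary policies.

\emph{The policy $\mu^\tau$} follows $\mu$ through block $N$, except that it switches to the rule of Lemma~\ref{lem:restart} at the first block $i\le N$ with $\sum_{j<i}w_j>\tau^2$. The follower can evaluate this condition when $y_i$ is announced. It then plays $\bar m$ throughout block $N+1$ and zero afterwards, which leaves $\E\xi$ unchanged.

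Couple $\mu^\tau$ with $\mu$ through the same noise. A switch occurs only on $\{U>\tau\}$. By Jensen's inequality and Lemma~\ref{lem:restart}, $\mu^\tau$ uses budget at most $C+pC/2$. Because each $w_j\le\lambda^2$, its fine $U^\tau$ satisfies
\[
(U^\tau)^2\le\min\{U,\tau\}^2+W,
\]
where $W$ is $\lambda^2\mathbf 1\{U>\tau\}$ plus the sum of the $w_j$ from the switch onwards. The variable $W$ vanishes outside $\{U>\tau\}$, and Lemma~\ref{lem:restart} gives $\E W\lesssim pR_0$. Hence $\E\sqrt W\le\sqrt{p\,\E W}\lesssim p\sqrt{R_0}$.

\emph{The policy $\mu^\circ$} uses the rule of Lemma~\ref{lem:restart} from block $1$ and plays zero outside blocks $1,\dots,N$. It uses budget at most $C/2$, its squared fine has mean at most $KR_0$, and its value of $\xi$ has mean zero.

Let $\mu'$ use $\mu^\circ$ with probability $p$ and $\mu^\tau$ otherwise. Although follower policies are deterministic, this mixture is available. The follower plays $m_1=m_2=0$ and reads $\varepsilon_1$ from $z_2$. As $\varepsilon_1$ is atomless, he can map it measurably to a coin of bias $p$ and, independent of the coin, a variable with density $f$. He uses that variable to simulate the first two rounds of the selected policy, and then runs the policy with the simulated values of $(z_2,v_1,v_2)$. The leader's computations in blocks $1,\dots,N+1$ ignore the first two rounds. So the fine $U'$ and the error $\xi'$ of $\mu'$ have the mixture law, and its budget use is at most
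\[
(1-p)(C+pC/2)+pC/2\le C .
\]
Thus $\mu'$ is feasible, and
\[
\E U'\le\E\min\{U,\tau\}+Kp\sqrt{R_0},\qquad
\E U'^2\le\E\min\{U,\tau\}^2+KR_0,\qquad
\E\xi'=(1-p)\E\xi .
\]

Lemma~\ref{lem:error} gives $|\E\xi|\lesssim\sqrt{R_0}$. Applying \eqref{eq:sandwich} to both sides of $\mathcal J(\mu)\le\mathcal J(\mu')+\eta_T/q$, we obtain, for every $\tau>0$,
\begin{equation}\label{eq:level}
\tfrac12\E U^2+2V\,\E(U-\tau)_+\le K_1\E\min\{U,\tau\}^2+KV\sqrt{R_0}\;\PP(U>\tau)+K(R_0+\eta_T).
\end{equation}

If $V=0$, let $\tau\downarrow0$. Otherwise, average \eqref{eq:level} over $\tau\in(0,\tau_0)$ with $\tau_0:=V/K_1$. Since
\[
\frac{2V}{\tau_0}\int_0^{\tau_0}(U-\tau)_+\,d\tau\ge K_1\min\{U,\tau_0\}^2,
\]
the second term on the left absorbs the first term on the right. Also $\int_0^{\tau_0}\PP(U>\tau)\,d\tau\le\E U$. In both cases,
\[
\tfrac12\E U^2\le K\sqrt{R_0}\;\E U+K(R_0+\eta_T).
\]
As $U$ is bounded, this implies $\E U^2\lesssim R_0+\eta_T$. Lemmas~\ref{lem:basic} and~\ref{lem:error} then give $R_T^L\lesssim R_0+\eta_T$, which is the claim for $C\le T$.

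For $C>T$, compare $\mu$ with zero manipulation. The latter has $J_F\lesssim T$, by Lemma~\ref{lem:error} and $U^2\le N\lambda^2$. So $J_F(\mu)\lesssim T+\eta_T$, and Lemma~\ref{lem:basic} gives $R_T^L\lesssim T+\eta_T$.

\subsection{Confining the estimates}

Constants may now depend on $\Delta$. Let $\Pi:\mathbb R\to[-\oZ-\Delta,\oZ+\Delta]$ be strictly increasing and $1$-Lipschitz, with $\Pi(z)=z$ for $|z|\le\oZ+\Delta/2$. The leader computes $z_t$ as before, announces $\Pi(z_t)$, and uses $X_t=(Y_t-B\Pi(z_t))/A$. Since $\Pi$ is injective, follower policies in the two games correspond to each other with the same $m$ and the same internal estimates $z$. The announced errors are no larger than $|e_t|$, and the follower's stage cost changes by at most
\[
q\,|e_t|\,(2|e_t|+2|g|)\,\mathbf 1\{|e_t|>\Delta/2\}\le K(|e_t|-\Delta/4)_+^2 .
\]
We sum $(|e_t|-\Delta/4)_+^2$ over the game.
\begin{itemize}
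\item The first two rounds contribute a constant. Each block $j\le n_0$ is open and contributes at most $2\omega_{j-1}^2$. The expected total is at most $K(n_0+\E\|m\|^2)$.
\item A block $j>n_0$ has $|y_j-\zeta|\le2^{-(j-1)/2}(2\lambda+(\omega_{j-1}-\lambda)_+)$, and $2\lambda2^{-n_0/2}\le\Delta/4$ for large $T$. It contributes at most $2(\omega_{j-1}-\lambda)_+^2$.
\item In the settlement rounds, $\sqrt T|e_T|\le K(U+\sqrt\Xi)$ and $U\le\lambda\sqrt N=o(\sqrt T)$. For large $T$, they contribute at most $K\Xi$.
\end{itemize}
By Lemma~\ref{lem:error}, $J_F$ changes by at most $KR_0$ for every feasible policy. An $\eta_T$-best response in the modified game is thus an $(\eta_T+KR_0)$-best response to $\pi^{\mathrm S}$, and the bound $R_T^L\lesssim R_0+\eta_T$ carries over. For $C>T$, the comparison with zero manipulation applies again. \qed

\section{Proofs of Corollaries \ref{cor:iff} and \ref{cor:examples}}

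\emph{Corollary~\ref{cor:iff}.} A fixed $\eta$ meets the condition of Theorem~\ref{thm:lower}(b) for large $T$. We have $\Gamma_T(0)=\log T$, and $\Gamma_T(x)=2$ for $x\ge\Lambda_T$. The claims preceding \eqref{eq:cap} then follow from Theorems~\ref{thm:lower} and~\ref{thm:upper} and from \eqref{eq:facts}.

By monotone convergence, $\rho(L)$ increases to $\sup_{s\ne0}H_\infty(s)/s^2$. By \eqref{eq:klH}, this limit is finite exactly when \eqref{eq:cap} holds. In that case $\Lambda_T\asymp\log T$, and the two theorems give $R_T^\star(C)\asymp\min\{C,T\}+\log T$. Otherwise $1/\rho(L)\to0$, so $\Lambda_T=o(\log T)$. \qed

\medskip
\emph{Corollary~\ref{cor:examples}(a).} Taylor's theorem and symmetry give
\[
\KL(f_s\|f)=\E\big[|\varepsilon_1+s|^p-|\varepsilon_1|^p\big]\lesssim s^2+|s|^p .
\]
By \eqref{eq:klH}, $H_L(s)/s^2\lesssim\min\{L/s^2,\,1+|s|^{p-2}\}\lesssim L^{1-2/p}$. Conversely, for $s=3L^{1/p}$, we have $\ell_s(\varepsilon_1+s)\ge L$ whenever $|\varepsilon_1|\le1$, so $H_L(s)\gtrsim L$. Hence $\rho(L)\asymp L^{1-2/p}$ and $\Lambda_T\asymp(\log T)^{2/p}$.

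\emph{Corollary~\ref{cor:examples}(b).} Fix $s\ge1$ larger than the diameter of the support. Then $H_L(s)=L$, so $\rho(L)\asymp L$ by \eqref{eq:facts}. It follows that $\Lambda_T\asymp\log\log T$ and
\[
\max\{2,e^{-Kx}\log T\}\le\Gamma_T(x)\le\max\{2,e^{-cx}\log T\}.
\]
Substituting into Theorems~\ref{thm:lower} and~\ref{thm:upper} completes the proof. \qed

\end{document}
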